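# A Sharp Logarithmic Limit for the Consistency of Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least-square regression penalized by a sum of reproducing kernel Hilbert norms. Bach (2008) proved that this estimator selects the right kernels if a correlation index is below one, and that it cannot be consistent if the index is above one. When the index equals one, he gave a finite dimensional condition under which all vanishing regularization parameters $\mu_n\gg n^{-1/4}$ succeed, and left the infinite dimensional case open. We determine how far such a result can be extended. Whenever all sufficiently slowly vanishing parameters succeed, so does some parameter of order $(\log n)^{-2}$, with a prediction error of that order. This is optimal: in a partially linear model with a single spline component, no consistent tuning does better, even if it depends on the data. With one active nonparametric component, we also obtain the sharp rates for Sobolev kernels of all orders and for the Gaussian kernel. Finally, a single randomized sequence of parameters succeeds on all these problems, whereas no deterministic sequence does.

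## 1. Introduction

Sparsity-inducing norms allow one convex problem to perform estimation and model selection together. The Lasso (Tibshirani, 1996) selects variables, the group Lasso (Yuan and Lin, 2006) selects blocks of variables, and multiple kernel learning (Lanckriet et al., 2004; Bach et al., 2004) selects spaces of functions. In each case, the two goals are compatible only if irrelevant variables are not too correlated with relevant ones (Zhao and Yu, 2006; Zou, 2006; Bach, 2008). The condition compares an index with one: strict inequality is sufficient and weak inequality is necessary. Conditions of the same form are known for elastic-net kernel learning (Suzuki et al., 2011) and for partly smooth penalties (Vaiter et al., 2018).

For the Lasso, equality rules out consistency (Yuan and Lin, 2007). For larger groups it does not. Bach (2008, Theorem 4) showed that the next term in the expansion of the regularization path may restore consistency, provided the usual requirement $\mu_n\gg n^{-1/2}$ is strengthened to $\mu_n\gg n^{-1/4}$. He noted that further terms could be used if this one vanishes, and left the extension to kernels open (his Sections 2.4 and 3.4). Later work on degenerate problems places the selected pattern between the true one and an enlarged one (Fadili et al., 2018; see Garrigos et al., 2018, for kernels). It does not give the cost of exact selection.

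In this paper, we find the worst-case cost. In infinite dimensions, *every* term of the expansion may vanish while the estimator remains consistent. Selection is then decided by an exponentially small quantity, and no polynomial rate survives. However, this quantity extends analytically to almost all of a slit neighborhood of the origin, which limits how small it can be. The two effects meet at the rate $(\log n)^{-2}$.

The analytic principle is classical. It underlies uniqueness theorems for asymptotic series and for the Stieltjes moment problem (Carleman, 1926), and our examples are related to signed measures with vanishing moments (Stieltjes, 1894). Our contribution is to apply it to the nonlinear path of multiple kernel learning and to prove matching statistical bounds. We follow Bach (2008) in using covariance operators and in comparing the estimator with its restriction to the true pattern.

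Section 2 gives the upper bounds and Section 3 the lower bounds. Proofs are in the appendices.

## 2. Consistency Without the Strict Condition

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_m)$ and $Y\in\mathbb R$. Each $X_j$ comes with a kernel $k_j$ and its Hilbert space $\mathcal F_j$. For $f\in\mathcal F=\mathcal F_1\times\dots\times\mathcal F_m$, we write $f(X)=\sum_jf_j(X_j)$ and $J(f)=\{j:f_j\neq0\}$. The covariance operator $\Sigma_{XX}$, with blocks $\Sigma_{ij}$, and the vector $\Sigma_{XY}$ are defined by
$$\langle f,\Sigma_{XX}g\rangle=\operatorname{cov}(f(X),g(X)),\qquad \langle f,\Sigma_{XY}\rangle=\operatorname{cov}(f(X),Y).$$
We make the following assumptions.

**(A1)** Each $\mathcal F_j$ is separable and $\mathbb E\,k_j(X_j,X_j)^2<\infty$.

**(A2)** For some $c>0$, $\operatorname{var}f(X)\ge c\sum_j\operatorname{var}f_j(X_j)$ for all $f\in\mathcal F$.

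**(A3)** $Y=\mathbf f(X)+\mathbf b+\varepsilon$, where $\mathbf f\in\mathcal F$ has nonempty pattern $\mathbf J=J(\mathbf f)$, and $\varepsilon$ is centered and uncorrelated with every $f(X)$. Moreover, $\mathbb E(\varepsilon^2|X)$ is bounded and $\operatorname{var}(Y|X)\ge\sigma_{\min}^2>0$.

**(A4)** Each $\mathbf f_j$ lies in the range of $\Sigma_{jj}^{1/2}$.

These are the assumptions of Bach (2008, Section 3.2) with two changes. We do not need compact cross-correlation operators, although our examples have them. We also bound $\operatorname{var}(Y|X)$ from below, rather than $\mathbb E(\varepsilon^2|X)$; the two agree in well-specified models.

**Notations.** Hats denote empirical quantities, and $\log^-x=\max(-\log x,0)$. Positive constants $c,C$ may change from line to line and depend on the distribution, the kernels and the weights, all of which are fixed. The prediction error is $\mathcal E(f)=\operatorname{var}(f(X)-\mathbf f(X))^{1/2}$.

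### 2.1 Problem Formulation

Given weights $d_j>0$, let $\|f\|_d=\sum_jd_j\|f_j\|$. The estimate $\hat f$ with parameter $\mu>0$ is a minimizer of
$$\tfrac12\langle f,\hat\Sigma_{XX}f\rangle-\langle f,\hat\Sigma_{XY}\rangle+\tfrac\mu2\|f\|_d^2.\tag{1}$$
Put
$$\hat r(f)=\hat\Sigma_{XY}-\hat\Sigma_{XX}f,\qquad r(f)=\Sigma_{XX}(\mathbf f-f),\qquad \Psi_j(f)=\frac{d_j\|f\|_d}{\|f_j\|}.$$
By Proposition 10 of Bach (2008), $f$ minimizes (1) if and only if
$$\hat r_j(f)=\mu\Psi_j(f)f_j\ \text{ for } j\in J(f),\qquad \|\hat r_j(f)\|\le\mu d_j\|f\|_d\ \text{ for } j\notin J(f).\tag{2}$$

A sequence $\mu_n$ is *consistent* if $\|\hat f-\mathbf f\|\to0$ in probability and $\mathbb P(J(\hat f)=\mathbf J)\to1$. We call the problem *stably consistent* if there is a threshold $\tau_n\to0$ such that every deterministic sequence $\mu_n\to0$ with $\mu_n\ge\tau_n$ is consistent. Bach's sufficient conditions have conclusions of this form, with polynomial thresholds. The definition itself places no restriction on how slowly $\tau_n$ vanishes.

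### 2.2 The Population Margin

Let $f_\mu$ minimize the population version of (1) among functions with $J(f)\subset\mathbf J$. For small $\mu$ it is unique (Appendix A.1). For $i\notin\mathbf J$, the *margin* is the slack in the corresponding optimality condition:
$$G_i(\mu)=\mu^2d_i^2\|f_\mu\|_d^2-\|r_i(f_\mu)\|^2.$$
Bach's strict condition says that $\lim_{\mu\to0}G_i(\mu)/\mu^2>0$ for all $i\notin\mathbf J$, and his weak condition says that these limits are nonnegative. We are interested in the boundary between the two. The next proposition is proved in Appendix A.3.

**Proposition 1.** *Assume (A1–A4). The problem is stably consistent if and only if $G_i(\mu)>0$ for all $i\notin\mathbf J$ and all sufficiently small $\mu>0$.*

### 2.3 Upper Bounds

In the following statements, $\Gamma$ may be either of two functions.

- Without further assumptions, we may take
$$\Gamma(\mu)=\mu^{-1/2}.\tag{3}$$
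- If $1\in\mathbf J$ and $\mathcal F_j$ is finite dimensional for all other $j\in\mathbf J$, we may take
$$\Gamma(\mu)=\log(1/\mu)+\log\det(I+\Sigma_{11}/\mu).\tag{4}$$

In both cases the inactive kernels are arbitrary.

**Theorem 2.** *Assume (A1–A4) and stable consistency. Let $\nu_n\to0$ be positive.*

*(a) There is $c>0$, depending only on the problem, such that if $\Gamma(\nu_n)\le c\log n$ for large $n$, then some deterministic sequence $\mu_n\in[\nu_n,2\nu_n]$ is consistent.*

*(b) If $\Gamma(\nu_n)=o(\log n)$ and $U$ is uniform on $[1,2]$ and independent of the data, then $\mu_n=U\nu_n$ is consistent.*

*In both cases, $\mathcal E(\hat f)=O_p(\nu_n)$.*

With (3), every stably consistent problem therefore allows exact selection with error $O_p((\log n)^{-2})$. Moreover, the single rule $\mu_n=U\log\log n/(\log n)^2$ is consistent on all such problems. The theorem rests on the following estimate, and both are proved in Appendix B.

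**Proposition 3.** *Assume (A1–A4). If $G_i$ does not vanish identically near zero, then for all small $\mu$,*
$$\int_1^2\log^-|G_i(u\mu)|\,du\le C\,\Gamma(\mu).$$

## 3. Lower Bounds

### 3.1 A Partially Linear Model

Fix $q\ge1$, and a variable $X_2$ with a kernel $k_2$ satisfying (A1). Let $X_1,Z_1,\dots,Z_q,\varepsilon$ be standard normal, independent of each other and of $X_2$. Take $\varphi\neq0$ in the range of $\Sigma_{22}^{1/2}$, and $\psi\in\mathcal F_2$ orthogonal to the null space of $\Sigma_{22}$. Define
$$Y=X_1+\varphi(X_2)+\varepsilon,\qquad X_{2+l}=X_1-\psi(X_2)+Z_l,\quad l=1,\dots,q.\tag{5}$$
All kernels except $k_2$ are linear, and all weights equal one. Thus $\mathbf J=\{1,2\}$. If $w_j$ denote the linear coefficients of $f$, then
$$\operatorname{var}f(X)=\sum_lw_{2+l}^2+\Big(w_1+\sum_lw_{2+l}\Big)^2+\operatorname{var}\Big(f_2(X_2)-\psi(X_2)\sum_lw_{2+l}\Big),$$
which gives (A2). The other assumptions are immediate, and all cross-correlation operators have finite rank.

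The model is governed by the function
$$R(t)=t\,\langle\psi,\Sigma_{22}(\Sigma_{22}+tI)^{-1}\varphi\rangle.\tag{6}$$
Indeed, put $\lambda=\mu\|f_\mu\|_d$ and $t=t(\mu)=\mu\Psi_2(f_\mu)$, both of order $\mu$. The two components of $f_\mu$ are $1-\lambda$ and $\Sigma_{22}(\Sigma_{22}+tI)^{-1}\varphi$. Hence $r_{2+l}(f_\mu)=\lambda-R(t)$, and
$$G_{2+l}(\mu)=R(t)\,(2\lambda-R(t)).\tag{7}$$
All our examples have $R(t)=o(t)$. They thus lie on the boundary, and their margins have the sign of $R$.

### 3.2 Optimality Results

We say that model (5) has *barrier* $\rho_n$ if, for every possibly data-dependent sequence $\mu_n$ such that $\|\hat f-\mathbf f\|\to0$ in probability,
$$\limsup_{n\to\infty}\ \mathbb P\Big(J(\hat f)=\mathbf J\ \text{ and }\ \min\{\mu_n,\mathcal E(\hat f)\}\le\rho_n\Big)\le2^{-q}.$$
Every consistent tuning then has error above $\rho_n$ with probability at least $1-2^{-q}-o(1)$. This includes tunings that use knowledge of $\mathbf f$.

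A set has *bounded gaps* if it meets every sufficiently long interval in $(0,\infty)$. Let $S$ be the set of positive eigenvalues of $\Sigma_{22}$. The next two theorems are proved in Appendix C.

**Theorem 4.** *In each of the following cases, $\varphi$ and $\psi$ can be chosen so that model (5) is stably consistent and has the stated barrier.*

*(a) If $\{s^{-1/(2\alpha)}:s\in S\}$ has bounded gaps for some $\alpha\ge1$, the barrier is $c(\log n)^{-2\alpha}$.*

*(b) If $\{\log(1/s):s\in S\}$ has bounded gaps, the barrier is $\exp(-C\sqrt{\log n})$.*

The periodic Sobolev kernel of order $\alpha>1/2$, with uniform input, has eigenvalues $(2\pi k)^{-2\alpha}$, each of multiplicity two. Part (a) applies with exponent $\max(\alpha,1)$, and (4) is of order $\mu^{-1/(2\alpha)}$.

For the Gaussian kernel with a centered normal input, the uncentered covariance operator has geometric eigenvalues and Hermite-type eigenfunctions (Zhu et al., 1998). Centering preserves the odd eigenfunctions and does not increase any eigenvalue. So part (b) applies, and (4) is of order $\log^2(1/\mu)$.

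Theorems 2 and 4 thus match. The table gives the best prediction error compatible with consistency, in the worst case over stably consistent problems.

| Active kernels | Rate |
|---|---|
| Any finite number of arbitrary kernels | $(\log n)^{-2}$ |
| One periodic Sobolev kernel of order $\alpha$ with uniform input, and finite dimensional groups | $(\log n)^{-2\max(\alpha,1)}$ |
| One Gaussian kernel with scalar normal input, and finite dimensional groups | $\exp(-\Theta(\sqrt{\log n}))$ |

A single first-order spline already attains the worst case. Neither rougher kernels nor additional kernels can make the rate slower.

Theorem 2 assumes *stable* consistency, and its distribution-free rule is *randomized*. Both features are necessary.

**Theorem 5.** *Assume that $\{\log(1/s):s\in S\}$ has bounded gaps.*

*(a) For every $\rho_n\to0$, some model (5) admits a consistent deterministic sequence and has barrier $\rho_n$.*

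*(b) For every deterministic $\mu_n\to0$, some model (5) is stably consistent although the sequence $\mu_n$ is not consistent.*

### 3.3 An Example in Closed Form

The logarithmic rate does not require delicate choices of $\varphi$ and $\psi$. Let $X_2$ be uniform on $\mathbb R/\mathbb Z$, and let $\mathcal F_2$ be the Sobolev space of zero-mean periodic functions with squared norm $\int(f')^2$. Take any nonzero smooth odd periodic functions $\varphi,\psi$ such that, on $[0,\frac12]$,

- $-\varphi''$ is nonnegative and supported in $(0,\frac16)$;
- $\psi$ is nonnegative and supported in $(\frac13,\frac12)$.

Here $\Sigma_{22}(\Sigma_{22}+tI)^{-1}=(I-t\,d^2/dx^2)^{-1}$. On odd functions, this operator is given by the Dirichlet Green function of $[0,\frac12]$, so
$$R(t)=\sqrt t\int_0^{1/6}\!\!\int_{1/3}^{1/2}(-\varphi''(x))\,\psi(y)\,\frac{\sinh(x/\sqrt t)\,\sinh((\frac12-y)/\sqrt t)}{\sinh(1/(2\sqrt t))}\,dy\,dx .$$
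Hence $0<R(t)\le Ce^{-1/(6\sqrt t)}$ for $t\le1$. The model is stably consistent by Proposition 1, and has barrier $c(\log n)^{-2}$ by Lemma 9 below.

The explanation is that $\varphi$ is affine wherever $\psi$ is nonzero. The smoothing bias reaches that region only through the exponential tail of the equivalent kernel of the spline (Silverman, 1984). This tail alone keeps the irrelevant variables out.

## 4. Conclusion

Without the strict correlation condition, exact selection by multiple kernel learning may force a logarithmic error. Under stable consistency the worst rate is exactly $(\log n)^{-2}$, and under consistency alone there is no rate. These slow rates occur only on the boundary, and they concern fixed weights: the adaptive scheme of Bach (2008, Section 4) is not subject to them.

Two questions remain. Our constants depend on the distribution, and it would be useful to control them. Also, we have proved (4) for only one infinite dimensional active kernel. We do not know whether several smooth kernels can together be slower than each of them separately.

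## Appendix A. Proof of Results on the Regularization Path

In this appendix, $\Sigma=\Sigma_{\mathbf J\mathbf J}$, and "restricted" means subject to $J(f)\subset\mathbf J$. A vector $D=(D_j)_{j\in\mathbf J}$ is identified with the block-scalar operator it defines, and $|D|=\max_j|D_j|$. We put $\mathbf D=(\Psi_j(\mathbf f))_{j\in\mathbf J}$ and
$$\delta_n=\|\hat\Sigma_{XX}-\Sigma_{XX}\|+\|\hat\Sigma_{XY}-\Sigma_{XY}\|.$$
Under (A1) and (A3), $\delta_n=O_p(n^{-1/2})$ (Bach, 2008, Appendix C.1).

### A.1 Analytic Continuation

We start with uniqueness. By strict convexity of the square, two minimizers of (1) have the same $\|\cdot\|_d$ and differ by a function of zero empirical variance. They therefore have the same $\hat r$. The same holds for the restricted and population problems.

Suppose a restricted minimizer $f$ has pattern $\mathbf J$. By (2), any other restricted minimizer has components proportional to those of $f$. So $f$ is unique if the relevant covariance matrix of $(f_j(X_j))_{j\in\mathbf J}$ is nonsingular. By (A2) and (A4), the population matrix is nonsingular at $\mathbf f$. Uniqueness thus holds when $\|f-\mathbf f\|$ and, in the empirical case, $\delta_n$ are small.

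We now complexify the spaces. Wherever $\|f_j\|^2$ or $\|r_i\|^2$ enters the definition of $\Psi$ or $G_i$, we extend it as a complex *bilinear* form. With principal square roots, $\Psi$ is holomorphic and Lipschitz near $\mathbf f$. Norms in estimates remain Hermitian norms.

**Lemma 6.** *For some $c_1>0$, the functions $f_\mu$, $D(\mu)=\Psi(f_\mu)$ and $G_i(\mu)$ have bounded holomorphic extensions to*
$$\mathcal D=\{\rho e^{\mathrm i\theta}:\ |\theta|<\pi,\ 0<\sqrt\rho<c_1\cos^2(\theta/2)\},$$
*on which $\|f_\mu-\mathbf f\|+|D(\mu)-\mathbf D|\le C\sqrt\rho/\cos(\theta/2)$. For real $\mu\in\mathcal D$, $\mathcal E(f_\mu)\le C\mu$.*

**Proof.** Write $\mu=\rho e^{\mathrm i\theta}$ and $\omega=\cos(\theta/2)$. For $s\ge0$, we have $|s+\mu|\ge\omega(s+\rho)$. Let $A=\mathbf D^{-1/2}\Sigma\mathbf D^{-1/2}$. The polar decomposition gives $\mathbf D^{-1/2}\Sigma^{1/2}=A^{1/2}V$ with $\|V\|\le1$. The spectral theorem for $A$ then yields, for $D=\mathbf D$,
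$$\|(\Sigma+\mu D)^{-1}\|\le\frac C{\omega\rho},\qquad\|(\Sigma+\mu D)^{-1}\Sigma^{1/2}\|\le\frac C{\omega\sqrt\rho}.$$
By a Neumann series, both bounds persist, with doubled constants, on the complex polydisc $|D-\mathbf D|\le c_0\omega$, for a small constant $c_0<\min_j\mathbf D_j$.

Assumption (A2) gives $\operatorname{Diag}(\Sigma_{jj})\preccurlyeq C\Sigma$. Hence $\operatorname{Diag}(\Sigma_{jj}^{1/2})=\Sigma^{1/2}W$ for a bounded operator $W$ (Douglas, 1966). By (A4), $D\mathbf f=\Sigma^{1/2}h_D$ with $\|h_D\|\le C$ on the polydisc. Define
$$f(\mu,D)=(\Sigma+\mu D)^{-1}\Sigma\mathbf f=\mathbf f-\mu(\Sigma+\mu D)^{-1}\Sigma^{1/2}h_D.$$
For $\mu\in\mathcal D$ we get $\|f(\mu,D)-\mathbf f\|\le C\sqrt\rho/\omega\le Cc_1\omega$. If $c_1$ is small, the map $\Theta_\mu(D)=\Psi(f(\mu,D))$ is therefore holomorphic on the polydisc, and
$$|\Theta_\mu(D)-\mathbf D|\le C\sqrt\rho/\omega\le Cc_1\omega.$$
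Decrease $c_1$ so that this is at most $c_0\omega/4$, and so that Cauchy's estimates make $\Theta_\mu$ a $\frac12$-contraction on the polydisc of radius $c_0\omega/2$.

The iterates of $\Theta_\mu$ from $\mathbf D$ are holomorphic in $\mu$ and converge uniformly on $\mathcal D$ to a fixed point $D(\mu)$. For real $\mu$, the function $f(\mu,D(\mu))$ is real and satisfies
$$r_j(f)=\mu\Psi_j(f)f_j,\qquad j\in\mathbf J,\tag{8}$$
so it equals $f_\mu$. This gives the extensions and their bounds. Finally, $\|\Sigma^{1/2}(\Sigma+\mu D)^{-1}\Sigma^{1/2}\|\le1$ for positive $\mu$ and $D$, so $\mathcal E(f_\mu)\le\mu\|h_{D(\mu)}\|$. ∎

We will also use that the Hessian $H_\mu$ of the restricted population objective at $f_\mu$ is invertible for small $\mu>0$. It is a finite rank perturbation of the invertible operator $\Sigma+\mu D(\mu)$, so it suffices to check injectivity. With $u_j=(f_\mu)_j/\|(f_\mu)_j\|$,
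$$\langle v,H_\mu v\rangle\ge\operatorname{var}v(X)+\mu\sum_{j\in\mathbf J}D_j(\mu)\big(\|v_j\|^2-\langle u_j,v_j\rangle^2\big).$$
If this vanishes, each $v_j$ is proportional to $u_j$ and $\operatorname{var}v(X)=0$. As in the uniqueness argument, $v=0$.

### A.2 The Empirical Path

**Lemma 7.** *If $\mu>0$ is small and $\delta_n\le c\mu$, the restricted empirical problem has a unique minimizer $\tilde f$, and its pattern is $\mathbf J$. With $\hat G_i=\mu^2d_i^2\|\tilde f\|_d^2-\|\hat r_i(\tilde f)\|^2$,*
$$\|\tilde f-f_\mu\|+|\hat G_i-G_i(\mu)|\le C\delta_n/\mu.$$
*If all $\hat G_i$ are positive, then $\hat f=\tilde f$. If one is negative, then $J(\hat f)\neq\mathbf J$.*

**Proof.** On the real cube $|D-\mathbf D|\le c_0/2$, let $\tilde f(D)=(\hat\Sigma+\mu D)^{-1}\hat\Sigma_{\mathbf JY}$. With $f=f(\mu,D)$,
$$\tilde f(D)-f=(\hat\Sigma+\mu D)^{-1}\big(\hat r_{\mathbf J}(f)-r_{\mathbf J}(f)\big),$$
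which has norm at most $C\delta_n/\mu$. Thus $D\mapsto\Psi(\tilde f(D))$ is within $C\delta_n/\mu$ of $\Theta_\mu$ and maps the cube into itself. Brouwer's theorem gives a fixed point $\tilde D$. Since $\Theta_\mu$ is a $\frac12$-contraction, $|\tilde D-D(\mu)|\le C\delta_n/\mu$.

The function $\tilde f=\tilde f(\tilde D)$ satisfies (2) on $\mathbf J$, and is unique by A.1. The bounds follow because $f(\mu,\cdot)$ is uniformly Lipschitz, by Cauchy's estimates. The last two claims follow from (2), since all minimizers of a given problem share $\hat r$ and $\|\cdot\|_d$. ∎

In particular, for deterministic $\mu_n\to0$,
$$\mu_n\ge n^{-1/8}\ \text{ and }\ \min_iG_i(\mu_n)\ge n^{-1/4}\quad\Longrightarrow\quad\mu_n\text{ is consistent and }\mathcal E(\hat f)=O_p(\mu_n),\tag{9}$$
because then $\delta_n/\mu_n=O_p(n^{-3/8})$. As Lemma 7 is deterministic, the same holds for random $\mu_n$ satisfying these inequalities with probability tending to one.

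### A.3 Proof of Proposition 1

Suppose the margins are positive on $(0,\mu_0]$. Choose $\tau_n\ge n^{-1/8}$ vanishing so slowly that they are at least $n^{-1/4}$ on $[\tau_n,\mu_0]$ for large $n$. Then (9) gives stable consistency.

For the converse, fix a small $\mu$ with $G_i(\mu)\le0$ for some $i$. We claim that, at this fixed parameter,
$$\limsup_n\mathbb P(J(\hat f)=\mathbf J)\le\tfrac12.\tag{10}$$
If $G_i(\mu)<0$, this follows from Lemma 7. If $G_i(\mu)=0$, put $\xi=\hat r(f_\mu)-r(f_\mu)$. Lemma 7 and a Taylor expansion of (2) give $\tilde f-f_\mu=H_\mu^{-1}\xi_{\mathbf J}+O_p(1/n)$. Consequently
$$\hat G_i=\langle h,\xi\rangle+O_p(1/n)$$
for a deterministic $h\in\mathcal F$ with $h_i=-2r_i(f_\mu)$. This component is nonzero because $G_i(\mu)=0$, and it is orthogonal to the null space of $\Sigma_{ii}$. So $\operatorname{var}h(X)>0$ by (A2).

Now $\langle h,\xi\rangle$ is the error of the empirical covariance between $h(X)$ and $Y-f_\mu(X)$. By (A1), (A3) and the central limit theorem, $\sqrt n\langle h,\xi\rangle$ has a centered normal limit. Conditioning on $X$ shows that its variance is at least $\sigma_{\min}^2\operatorname{var}h(X)>0$. Thus $\mathbb P(\hat G_i<0)\to\frac12$, which proves (10).

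If such parameters $\mu^{(k)}$ tend to zero, then for any threshold $\tau_n\to0$ we can choose increasing $n_k$ such that $\tau_{n_k}\le\mu^{(k)}$ and the probability in (10) is at most $2/3$ at $(n_k,\mu^{(k)})$. A sequence above the threshold with $\mu_{n_k}=\mu^{(k)}$ then contradicts stable consistency. ∎

## Appendix B. Detailed Proofs for the Upper Bounds

### B.1 A Lemma on Bounded Analytic Functions

The following is a standard consequence of Blaschke factorization (Garnett, 1981, Chapter II).

**Lemma 8.** *Let $F$ be holomorphic on $\{\operatorname{Re}z>0\}$, with $|F|\le1$ and $F(1)\neq0$. For $x\ge1$ and an absolute constant $C$,*
$$\frac1x\int_x^{2x}\log\frac1{|F(y)|}\,dy\le Cx\log\frac1{|F(1)|}.$$

**Proof.** Write $-\log|F|=v+\sum_ag(\cdot,a)$, where $v\ge0$ is harmonic, $a$ runs over the zeros, and $g(y,a)=\log|(y+\bar a)/(y-a)|$. It suffices to prove the inequality for each term. Harnack's inequality gives $v(y)\le yv(1)$ for $y\ge1$. For real $y>0$,
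$$g(y,a)\le\frac{2y\operatorname{Re}a}{|y-a|^2},\qquad g(1,a)\ge\frac{2\operatorname{Re}a}{|1+a|^2}.$$
If $a$ is at distance at least $x/2$ from $[x,2x]$, then $7|y-a|\ge x+|a|\ge|1+a|$ on that interval, so $g(y,a)\le Cx\,g(1,a)$.

Otherwise, $\operatorname{Re}a\ge x/2$ and $|a|\le5x/2$. Then $g(1,a)\ge c/x$, while $g(y,a)\le\log(5x/|y-\operatorname{Re}a|)$ has bounded mean on $[x,2x]$. ∎

### B.2 Proof of Proposition 3 for the Function (3)

For $\operatorname{Re}z>0$, the point $\mu=z^{-2}$ belongs to $\mathcal D$ exactly when $|z|<c_1(\operatorname{Re}z)^2$. Take $K>2/\sqrt{c_1}$. For $\operatorname{Re}\zeta>0$, put
$$y=\zeta+K^2,\qquad z(\zeta)=y+K\sqrt y.$$
Then $|z|\le2|y|$ and $\operatorname{Re}z\ge K\sqrt{|y|/2}$. Hence $(\operatorname{Re}z)^2\ge K^2|z|/4$, and $z(\zeta)^{-2}\in\mathcal D$.

By Lemma 6, $F(\zeta)=G_i(z(\zeta)^{-2})$ is bounded and holomorphic on the right half-plane, and it is not identically zero. After rescaling $F$ and its argument by constants, Lemma 8 applies.

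For small $\mu$, the interval $\{u\mu:1\le u\le2\}$ corresponds to a subinterval of some $[x,2x]$ with $x\asymp\mu^{-1/2}$, on which $|du/d\zeta|\asymp1/x$. The integral in the proposition is thus at most $C\mu^{-1/2}$. ∎

### B.3 Proof of Proposition 3 for the Function (4)

We show that $G_i$ satisfies a polynomial equation whose coefficients are entire functions of controlled growth.

**Change of variable.** Put $z_j=1/(\mu D_j(\mu))$ and $z=z_1$. Lemma 6 and Cauchy's estimate on the disc of radius $\mu/2$ about $\mu$ give $\mu D_1'(\mu)\to0$. Hence $z\asymp1/\mu$ and $-dz/d\mu\asymp\mu^{-2}$. We may use $z\in(z_0,\infty)$ as an analytic parameter of the path.

Let $\Delta(z)=\det(I+z\Sigma_{11})$, which is entire because $\Sigma_{11}$ has finite trace. Let $\mathcal R$ be the ring of entire functions $E$ such that, for some $C$,
$$|E(z)|\le C\big((1+|z|)\Delta(|z|)\big)^C.$$
Let $\mathcal K$ be its field of fractions. We view it as a subfield of the field of fractions of the analytic functions on $(z_0,\infty)$. Since $\Delta(ax)\le\Delta(x)^a$ for $a\ge1$ and $x>0$, each $E\in\mathcal R$ satisfies $\log|E(z)|\le C_a\Gamma(\mu)$ for $|z|\le a/\mu$ and small $\mu$.

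**Elimination of the infinite dimensional component.** Let $J'=\mathbf J\setminus\{1\}$ and $w=f_{J'}$, a finite dimensional vector. Solving $f_1=zr_1(f)$ gives
$$f_1(z,w)=z(I+z\Sigma_{11})^{-1}(\Sigma_{1Y}-\Sigma_{1J'}w).$$
In an eigenbasis, we see that $\Delta(z)(I+z\Sigma_{11})^{-1}$ is entire with norm at most $\Delta(|z|)$. After substituting $f_1(z,w)$, all the $\|r_j\|^2$, and the coordinates of $r_j$ for $j\in J'$, are therefore polynomials in $w$ over $\mathcal K$. By (8), the path satisfies
$$w_j=z_jr_j,\qquad\|r_j\|^2/d_j^2=\|r_1\|^2/d_1^2,\qquad j\in J'.\tag{11}$$
This is a square polynomial system over $\mathcal K$ in the unknowns $(w,(z_j)_{j\in J'})$.

Its Jacobian is nonsingular along the path. To see this, take a solution of the linearized system, denoted by dots, with $\dot z_1=0$. Let $\lambda=\|r_1\|/d_1$. The relations $f_j=z_jr_j$ and $\|r_j\|=\lambda d_j$ hold to first order for all $j\in\mathbf J$. Hence so do
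$$z_j=\|f_j\|/(\lambda d_j),\qquad r_j=\lambda d_jf_j/\|f_j\|.$$
Define $\dot\mu$ by linearizing $\lambda=\mu\|f\|_d$. Then $(\dot f,\dot\mu)$ solves the linearization of (8). Since $H_\mu$ is invertible, $\dot f=\dot\mu\,df_\mu/d\mu$, and so $\dot z_j=\dot\mu\,dz_j/d\mu$ for all $j\in\mathbf J$. Taking $j=1$ gives $\dot\mu=0$, and the whole variation vanishes.

A solution of a square polynomial system with nonsingular Jacobian is algebraic over the field of coefficients (Lang, 2002, Chapter VIII, §5). Therefore
$$G_i=(d_i/d_1)^2\|r_1\|^2-\|r_i\|^2$$
is algebraic over $\mathcal K$. As $G_i\not\equiv0$, its minimal polynomial has a nonzero constant term. Clearing denominators,
$$E_0+E_1G_i+\dots+E_NG_i^N=0,\qquad E_l\in\mathcal R,\quad E_0\not\equiv0.$$
Because $G_i$ is bounded, $|E_0|\le C|G_i|\max_{l\ge1}|E_l|$. On the part of the path over $[\mu,2\mu]$, this gives
$$\log^-|G_i|\le\log^-|E_0|+C\Gamma(\mu).\tag{12}$$

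**Lower bound on $E_0$.** Write $E_0(z)=z^kE(z)$ with $E(0)\ne0$. Choose $x\asymp1/\mu$ so that $[1,x]$ contains the relevant values of $z$, and let $M=\max_{|z|\le3x}|E(z)|$. Apply Lemma 8, on the interval $[1,2]$, to
$$F(y)=\frac1M\,E\Big(3x\,\frac{y-1}{y+1}\Big).$$
This yields
$$\frac1x\int_0^x\log\frac M{|E(z)|}\,dz\le C\log\frac M{|E(0)|}\le C\Gamma(\mu).$$
Since $M\ge|E(0)|$, the mean of $\log^-|E_0|$ over $[1,x]$ is at most $C\Gamma(\mu)$. Changing variables in (12) completes the proof. ∎

### B.4 Proof of Theorem 2

By Proposition 1, the margins are positive near zero. By Proposition 3, $T(\mu)=\sum_{i\notin\mathbf J}\log^-G_i(\mu)$ satisfies
$$\int_1^2T(u\nu_n)\,du\le C\Gamma(\nu_n).$$
For (a), take $c=\min\{1/8,1/(4C)\}$. Some $\mu_n\in[\nu_n,2\nu_n]$ then has $T(\mu_n)\le\frac14\log n$. Also $\nu_n\ge n^{-1/8}$, because both choices of $\Gamma$ satisfy $\Gamma(\mu)\ge\log(1/\mu)$. So (9) applies.

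For (b), Markov's inequality gives $T(U\nu_n)\le\frac14\log n$ with probability tending to one, and (9) applies again. ∎

## Appendix C. Detailed Proofs for the Lower Bounds

### C.1 A Necessary Condition for Selection

**Lemma 9.** *In model (5), let $\mu_n$ be any possibly data-dependent sequence with $\|\hat f-\mathbf f\|\to0$ in probability. On the event $J(\hat f)=\mathbf J$, put $\hat t=\mu_n\Psi_2(\hat f)$. Then*
$$\limsup_n\ \mathbb P\big(J(\hat f)=\mathbf J,\ R(\hat t)\le n^{-2/3}\big)\le2^{-q}.\tag{13}$$
*Moreover, let $K=2(1+\|\varphi\|)/\|\varphi\|$. If $\sqrt n\rho_n\to\infty$ and $R\le1/n$ on $(0,K\rho_n]$ for large $n$, then the model has barrier $\rho_n$.*

**Proof.** We work on the event $J(\hat f)=\mathbf J$. We may assume that the coefficient $\hat w_1$ is positive, since it tends to one. Let $\hat\lambda=\mu_n\|\hat f\|_d$, and let $e=Y-\hat f(X)$ be the residual. The optimality condition for $X_1$ gives
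$$\hat\lambda=\widehat{\operatorname{cov}}(X_1,e)=1-\hat w_1+O_p(n^{-1/2})\le\mathcal E(\hat f)+O_p(n^{-1/2}).\tag{14}$$
In particular, $\hat t=\hat\lambda/\|\hat f_2\|$ tends to zero in probability.

The optimality condition for $X_2$ is $\hat r_2(\hat f)=\hat t\hat f_2$. Since $\Sigma_{21}=0$, it can be written
$$(\Sigma_{22}+\hat tI)\hat f_2=\Sigma_{22}\varphi+\xi,\qquad\|\xi\|=O_p(n^{-1/2}).$$
Consequently
$$\widehat{\operatorname{cov}}(\psi(X_2),e)=\hat t\langle\psi,\hat f_2\rangle=R(\hat t)+\big\langle\hat t(\Sigma_{22}+\hat tI)^{-1}\psi,\xi\big\rangle=R(\hat t)+o_p(n^{-1/2}).$$
The last step uses $t(\Sigma_{22}+tI)^{-1}\psi\to0$ as $t\to0$, which holds because $\psi$ is orthogonal to the null space of $\Sigma_{22}$. In addition,
$$\big|\widehat{\operatorname{cov}}(Z_l,e)-\widehat{\operatorname{cov}}(Z_l,\varepsilon)\big|\le\|\hat\Sigma_{\mathbf JZ_l}\|\,\|\hat f-\mathbf f\|=o_p(n^{-1/2}).$$

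The optimality condition for $X_{2+l}$ requires $\widehat{\operatorname{cov}}(X_{2+l},e)\le\hat\lambda$. Subtracting $\widehat{\operatorname{cov}}(X_1,e)=\hat\lambda$, we obtain
$$\sqrt n\,\widehat{\operatorname{cov}}(Z_l,\varepsilon)\le\sqrt n\,R(\hat t)+o_p(1),\qquad l=1,\dots,q.$$
The left sides do not depend on $\mu_n$, and converge jointly to independent standard normal variables. This proves (13).

Finally, by (14) and the definition of $\hat t$, either of $\mathcal E(\hat f)\le\rho_n$ and $\mu_n\le\rho_n$ implies $\hat t\le K\rho_n$, outside an event of vanishing probability. The barrier follows from (13). ∎

### C.2 Proof of Theorem 4

We select distinct eigenvalues $s_1>s_2>\cdots$ in $S$, with orthonormal eigenfunctions $e_k\in\mathcal F_2$. They are summable. For any real coefficients $\gamma_k=O(s_k^3)$, the functions
$$\varphi=\sum_ks_ke_k,\qquad\psi=\sum_k\gamma_ks_k^{-2}e_k$$
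are admissible in (5), and (6) becomes
$$R(t)=\sum_k\frac{\gamma_k}{1+s_k/t}.\tag{15}$$
Note that $\varphi$ does not depend on the $\gamma_k$. We choose
$$\gamma_k=\prod_{j\ne k}(1-s_j/s_k)^{-1},\tag{16}$$
and check below that $\gamma_k=O(s_k^3)$. The partial fraction coefficients of $\prod_{j\le N}(1+s_j/t)^{-1}$ tend to $\gamma_k$ and are bounded in modulus by $|\gamma_k|$. Dominated convergence then gives
$$R(t)=B(t):=\prod_k(1+s_k/t)^{-1}.$$
This function is positive and $O(t^2)$. The model is stably consistent by (7) and Proposition 1.

**Case (a).** For a large constant $L$, the gap assumption provides eigenvalues $(Lx_j)^{-2\alpha}$ with $|x_j-j|\le1/4$ for all $j\ge1$, and leaves infinitely many eigenvalues unused. Since $\alpha\ge1$,
$$|1-(x_k/x_j)^{2\alpha}|\ge|1-x_k^2/x_j^2|.$$
The ratio of the right side to $|1-k^2/j^2|$ is at least $\exp(-C/|j-k|-C/j)$ for $j\le2k$, $j\neq k$. It is at least $\exp(-Ck/j^2)$ for $j>2k$. Euler's sine product gives $\prod_{j\ne k}|1-k^2/j^2|=1/2$. The coefficients (16) thus grow at most polynomially in $k$.

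Adjoining one unused eigenvalue multiplies the coefficient of $s=(Lx_k)^{-2\alpha}$ by $O(s)$. After adjoining finitely many and relabeling, we have $\gamma_k=O(s_k^3)$.

For small $t$, at least $ct^{-1/(2\alpha)}$ selected eigenvalues exceed $t$. Hence $B(t)\le\exp(-ct^{-1/(2\alpha)})$, and Lemma 9 gives the barrier $c(\log n)^{-2\alpha}$.

**Case (b).** Select eigenvalues with $\beta\le s_{k+1}/s_k\le1/2$ for a constant $\beta>0$. The factors with $j>k$ in (16) have bounded product. For $j<k$, we have $s_j/s_k-1\ge2^{k-j-1}$. So $|\gamma_k|\le Ce^{-ck^2}=O(s_k^3)$.

For small $t$, at least $c\log(1/t)$ selected eigenvalues exceed $\sqrt t$. Hence $B(t)\le\exp(-c\log^2(1/t))$, and Lemma 9 gives the barrier $\exp(-C\sqrt{\log n})$. ∎

### C.3 Proof of Theorem 5

Keep the eigenvalues and the function $\varphi$ of case (b). This fixes $K$ and the continuous map $t(\mu)$. Let $(a_j,b_j)$ be pairs of real or complex conjugate numbers with $|a_j|,|b_j|\le s_{4j}$. We claim that both functions
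$$R(t)=\pm B(t)\prod_{j\ge1}(1-a_j/t)(1-b_j/t)\tag{17}$$
have the form (15) with $\gamma_k=O(s_k^3)$.

Truncate $B$ at $4N$ factors and the product at $N$ pairs. The result is a proper rational function of $1/t$. Its $k$-th partial fraction coefficient is bounded by the modulus of (16) times $\prod_j(1+s_{4j}/s_k)^2$. The factors with $4j>k$ have bounded product. For $4j\le k$,
$$(1+s_{4j}/s_k)^2\le(s_{4j-3}/s_k-1)(s_{4j-2}/s_k-1),$$
so these factors are absorbed by factors of (16). The unused factors of (16), which include those with index divisible by four, still give the bound $Ce^{-ck^2}$, uniformly in $N$. Dominated convergence proves the claim.

For $t>0$, the modulus of the $l$-th pair in (17) is at most $(1+s_{4l-1}/t)(1+s_{4l}/t)$. Cancelling against $B$ shows that $R(t)=O(t^2)$ and that, for every $j$,
$$|R(t)|\le|t-a_j|\,|t-b_j|/t^2.\tag{18}$$

**Part (a).** Enlarging $\rho_n$, we may assume $\sqrt n\rho_n\to\infty$. Take the minus sign in (17), with $b_j=s_{4j}$ and $a_j\in(b_j/2,b_j)$. Then $R$ is positive exactly on the intervals $(a_j,b_j)$. On the $j$-th interval it is at most $(b_j/a_j-1)^2$, by (18).

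Choose $a_j$ so close to $b_j$ that this is at most $1/n$ for each of the finitely many $n$ with $K\rho_n\ge b_j/2$. Then $R\le1/n$ on $(0,K\rho_n]$, and Lemma 9 gives the barrier.

On the other hand, there are parameters $\mu^{(j)}\to0$ with $t(\mu^{(j)})\in(a_j,b_j)$. Their margins are positive by (7). Passing through them sufficiently slowly gives a consistent sequence, by (9).

**Part (b).** If $\mu_n<n^{-1/8}$ infinitely often, the model of Theorem 4(b) already has the required properties. Otherwise, choose increasing $n_j$ such that $t_j=t(\mu_{n_j})\le s_{4j}/2$. Take the plus sign in (17), with
$$a_j=t_j(1+\mathrm i/n_j),\qquad b_j=\bar a_j.$$
Then $R>0$ on $(0,\infty)$, so the model is stably consistent.

Suppose that $\mu_n$ were consistent. For $n=n_j$, on the event $J(\hat f)=\mathbf J$, the estimate is the restricted minimizer. Lemma 7 gives $\hat t-t_j=O_p(n^{-1/2})$, while $t_j\ge cn^{-1/8}$. By (18), $R(\hat t)=O_p(n^{-3/4})$. The probability in (13) would then tend to one along $n_j$, a contradiction. ∎
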